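# Midpoints for Interface Simulation Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interface simulation distance measures how far one interface is from refining another, and it satisfies the triangle inequality. We ask when this inequality can be made tight: given two interfaces, is there a third that lies halfway between them? For the limit-average distance, over fixed alphabets with at least one output action, we classify all error models. If every substitution of one input for another is free or forbidden, then every distance whose game has no forced failure can be split exactly, in any rational ratio. For every other error model, the existence of a midpoint is undecidable, and so is the existence of arbitrarily good approximate midpoints. For these models it is also PSPACE-hard to distinguish pairs with a midpoint from pairs where no interface noticeably improves on the endpoints. If moreover no substitution between distinct inputs is free, some refinements cannot be broken into smaller steps at all, however many steps are allowed. The cause of these phenomena is input determinism.

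## 1 Introduction

A component is seldom derived from its specification in a single step. The designer passes through intermediate interfaces and checks each against the previous one. Černý, Chmelík, Henzinger and Radhakrishna [4] made refinement of interfaces quantitative. Their distance $d(F,G)$ is the value of an alternating simulation game in which Player 2 may answer an action by a different one, at a price fixed by an error model. The triangle inequality shows that the errors of successive design steps at most add up. We study the converse question. If $G$ is at distance $\delta$ from $F$, can this error be spread over several smaller steps? In particular, is there a *midpoint*, that is, an interface $H$ with $d(F,H)=d(H,G)=\delta/2$?

Consider a simplified form of the running example of [4], where every mismatch costs 1. The interface $F$ repeatedly accepts *a?* or *b?*. It replies *ok!* or *warn!* to the former and *ok!* to the latter. The interface $G$ accepts only *a?* and replies *ok!* or *warn!*. Player 1 forces a mismatch in every round by alternating *b?* and *warn!*, so $d(F,G)=1$. Let $H$ accept only *a?* and reply only *ok!*. The input errors now occur between $F$ and $H$, and the output errors occur between $H$ and $G$. Both distances are $1/2$, so $H$ is a midpoint.

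A general recipe suggests itself. Let $H$ run $F$ and $G$ side by side, showing sometimes the action of $F$ and sometimes that of $G$. This works for outputs, but for inputs it conflicts with the requirement that interfaces be input deterministic. If two inputs of $F$ are answered by the same input of $H$, then $H$ cannot know which of them occurred. We show that this loss of information can be made permanent. As a result, although the distance is defined by a game of perfect information, finding a midpoint can be as hard as solving a game of imperfect information.

Our results concern the limit-average distance. Say that an error model *charges inputs* if some substitution between inputs has a positive finite price.

- If the model does not charge inputs, and Player 2 can avoid being left without an answer, then the distance can be split exactly in every rational ratio. The existence of a midpoint is decidable in polynomial time (Theorem 3).
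- If the model charges inputs and there is an output action, then the existence of a midpoint is $\Sigma^0_1$-complete, and the existence of arbitrarily good approximate midpoints is undecidable. The choice $H=F$ minimizes $\max\{d(F,H),d(H,G)\}$ within a factor of 2, and approximating the optimal value within any smaller constant factor is PSPACE-hard (Theorem 12).
- If in addition no substitution between distinct inputs is free, then there is an *indivisible* pair. Its distance is positive and not maximal, and every chain of interfaces from $F$ to $G$ contains a step of size at least $d(F,G)$ (Theorem 7).

The negative results hold for each fixed error model that meets the assumptions. Two inputs, one output and unit prices suffice.

**Related work.** Interface automata are due to de Alfaro and Henzinger [2]. Simulation distances were introduced in [6] and extended to interfaces in [4]. The closest synthesis problem is that of Černý, Gopi, Henzinger, Radhakrishna and Totla [5], who give an algorithm for finding a system close to several incompatible specifications. There the unknown system is on the same side of every constraint, whereas a midpoint is constrained from both sides. Refinement distances for modal specifications are studied in [3, 9]. We know of no earlier work on the existence of midpoints for these distances.

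Interpolation by time sharing, which we use in Theorem 3, is a familiar idea. For example, Salo and Törmä [14] construct paths in the Besicovitch space of sequences by mixing their endpoints. Mean-payoff games of imperfect information are known to be undecidable [8, 10], and our reductions start from related results on max-plus automata [1, 7, 13] and on piecewise affine maps [12]. In those games the hidden information is part of the model. Here both distances are perfect-information games, and the intermediate interface is arbitrary. The main work is to force every good intermediate interface to lose information and never regain it.

## 2 Interface Simulation Distances

### 2.1 Broadcast Interface Automata and Error Models

We fix disjoint finite sets $A^I$ and $A^O$ of input and output actions. A *broadcast interface automaton* (BIA) $F$ has a finite state set $Q_F$, an initial state, and transitions labelled by actions. It is *input deterministic*: each state has at most one outgoing transition for each input action. Outputs may be nondeterministic. All BIAs, including intermediate ones, are over the fixed alphabets.

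An *error model* assigns a price $c(x,y)\in\mathbb N\cup\{\infty\}$ to answering $x$ by $y$, where $x,y$ are both inputs or both outputs. It satisfies
$$c(x,x)=0,\qquad c(x,z)\le c(x,y)+c(y,z).$$
In the notation of [4], $c(x,y)$ is $M_I(y,x)$ or $M_O(y,x)$, and $\infty$ is $\bot$. Let $W$ be the largest finite price. The model *charges inputs* if $0<c(x,y)<\infty$ for some inputs $x,y$.

### 2.2 Quantitative Interface Simulation Games

The game $(F,G)$ is played in rounds on pairs of states $(p,q)$, starting from the initial pair. Player 1 picks an input transition of $F$ from $p$, or an output transition of $G$ from $q$. Let $x$ be its action. Player 2 answers with a transition of the other automaton, whose action $y$ is of the same kind and has $c(x,y)<\infty$. She pays $c(x,y)$, and both automata advance.

If Player 1 has no transition to pick, all later rounds cost 0. If Player 2 has no answer, the play *fails* and all later rounds cost $W$. Player 1 maximizes, and Player 2 minimizes, the lower limit of the average price per round. The value is the *interface simulation distance* $d(F,G)$.

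This is a mean-payoff game, so its value is a computable rational and both players have optimal positional strategies [15]. By [4, Theorem 3], $d(F,F)=0$ and $d(F,G)\le d(F,H)+d(H,G)$.

We write $p\succsim q$ if Player 2 can avoid failure from $(p,q)$, and $F\succsim G$ if she can do so from the initial pair. This is ordinary alternating simulation with all finite-price substitutions allowed. It is decidable in polynomial time by solving a safety game.

**Lemma 1.**
1. The relation $\succsim$ is reflexive and transitive.
2. If $F\not\succsim G$, then $d(F,G)=W$.
3. If $F\succsim G$, then Player 2 has a positional strategy that never fails and for which there is a constant $C$ such that the first $\ell$ rounds of every conforming play cost at most $\ell\, d(F,G)+C$.

*Proof.* For (1), Player 2 copies moves, or composes two answers. The composed answer has finite price by the triangle inequality for $c$. In (2), Player 1 can force failure.

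For (3), if $d(F,G)=W$, any positional strategy that avoids failure will do. Otherwise take an optimal positional strategy. It never fails, because a failing play has value $W$. Every cycle reachable under it has mean price at most $d(F,G)$, and a finite play decomposes into cycles and a path of bounded length. ∎

We call a strategy as in (3) *good*. Every position reached under a good strategy satisfies $p\succsim q$.

### 2.3 Midpoints

The *radius* of a pair of BIAs is
$$\operatorname{rad}(F,G)=\inf_H\ \max\{d(F,H),\,d(H,G)\},$$
where $H$ ranges over all BIAs. The triangle inequality and the choice $H=F$ give
$$d(F,G)/2\le \operatorname{rad}(F,G)\le d(F,G).$$
A *midpoint* is a BIA $H$ for which both distances are at most $d(F,G)/2$, and hence equal to it. The pair has *approximate midpoints* if $\operatorname{rad}(F,G)=d(F,G)/2$.

### 2.4 Max-Plus Automata

A *max-plus automaton* $\Gamma$ over an alphabet $\Sigma$ has states $1,\dots,n$ and weights $\Gamma_\sigma(s,s')\in\mathbb Z\cup\{-\infty\}$ for $\sigma\in\Sigma$. The entries of finite weight are its transitions. Runs may start and end in any state, and the weight of a run is the sum of the weights of its transitions.

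For a nonempty word $v$, let $\rho(v)$ be the largest mean weight per letter of a closed run on a power of $v$, or $-\infty$ if there is no such run. It is unchanged by cyclic rotation of $v$. Put $\rho(\Gamma)=\inf_v\rho(v)$. By cycle decomposition, every run on a factor of length $\ell$ of $v^\infty=vvv\cdots$ has weight at most
$$\ell\max\{0,\rho(v)\}+C_v, \tag{1}$$
where $C_v$ does not depend on the run.

We use the following known results.

**Theorem 2.**
1. ([7, Theorem 2], building on [1, 13].) The halting problem reduces to the question whether a max-plus automaton has a nonempty word with no run of nonnegative weight.
2. ([7, Lemma 4]; see also [11].) Over a three-letter alphabet, it is PSPACE-hard to decide whether a max-plus automaton has a word with no run.
3. (Kari [12].) Given disjoint closed unit squares $U_1,\dots,U_r\subset\mathbb R^2$ with integer corners, and rational affine maps $\varphi_1,\dots,\varphi_r$ of the plane, it is undecidable whether there is an infinite orbit. An *orbit* is a sequence of points $z_j\in\bigcup_iU_i$ in which the successor of a point $z_j\in U_i$ is $\varphi_i(z_j)$.

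## 3 Properties of Midpoints

We first treat error models that do not charge inputs. For the other models, we bound the amount of information that an intermediate interface can receive. From this bound we derive indivisibility and undecidability.

### 3.1 Splitting Output Errors

The following construction assigns each error to one of the two games, and keeps the assignment balanced with a bounded counter.

**Theorem 3.** Suppose that the error model does not charge inputs.
1. If $F\succsim G$ and $t=r/s\in[0,1]$ is rational, then some BIA $H$ with at most $(2sW+1)|Q_F||Q_G|$ states satisfies
$$d(F,H)=t\,d(F,G),\qquad d(H,G)=(1-t)\,d(F,G).$$
2. The existence of a midpoint and the existence of approximate midpoints are equivalent, and are decidable in polynomial time.

*Proof.* (1) Fix a good strategy $f$ for $(F,G)$. The states of $H$ are triples $(p,q,e)$, where $(p,q)$ is reachable under $f$ and $e$ is an integer with $|e|\le sW$. Initially $e=0$.

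A round conforming to $f$ consists of transitions $p\xrightarrow{x}p'$ and $q\xrightarrow{y}q'$, and has some price $w$. For each such round, $H$ has a transition from $(p,q,e)$ to $(p',q',e')$, defined as follows.

- If $x,y$ are outputs and $e\le0$, the label is $y$ and $e'=e+(s-r)w$. We call the round *left*.
- Otherwise, the label is $x$ and $e'=e-rw$. We call the round *right*.

Input rounds have $w=0$ by assumption, so $|e'|\le sW$ in all cases. The input transitions at $(p,q,e)$ correspond to those at $p$ and carry the same labels. Hence $H$ is input deterministic.

In either of the games $(F,H)$ and $(H,G)$, a move of Player 1 belongs to a round conforming to $f$. Player 2 fixes such a round and answers with its transition in the other automaton. In $(F,H)$ she pays $w$ for a left round and 0 for a right round. In $(H,G)$ she pays 0 for a left round and $w$ for a right round.

After $\ell$ rounds, let $P$ be the total price of the underlying play of $(F,G)$, and let $P'$ be the price of its left rounds. Then $e=sP'-rP$, so $|P'-tP|\le W$. Since $P\le\ell\,d(F,G)+C$, we obtain $d(F,H)\le t\,d(F,G)$ and $d(H,G)\le(1-t)\,d(F,G)$. The triangle inequality turns both bounds into equalities.

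(2) If $W=0$, all distances vanish. Let $W>0$. If $F\succsim G$, part (1) gives a midpoint. Otherwise, by transitivity, every $H$ has $F\not\succsim H$ or $H\not\succsim G$. Then $\operatorname{rad}(F,G)=W=d(F,G)$. ∎

**Remark 4.** Suppose that $H$ were allowed to be nondeterministic on inputs. Input rounds could then be treated exactly like output rounds, and the construction would split the distance of every pair $F\succsim G$ in every error model. The negative results below are therefore due to input determinism.

### 3.2 The Capacity of an Interface

For the rest of Section 3, assume that the error model charges inputs and that there is an output action $o$. Let $k=|A^I|$. Let $\mu$ be the least positive price between inputs, and choose inputs $a,b$ with $c(a,b)=\mu$. Put
$$K=\{a\}\cup\{x\in A^I: c(x,b)=0\},\qquad m=|K|.$$
Then $b\in K$ and $2\le m\le k$. Exactly $m-1$ inputs $y$ have $c(y,b)=0$, and all others have $c(y,b)\ge\mu$.

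Our automata contain a chain of states $Z_0,\dots,Z_{k+1}$. For $i\ge1$, the state $Z_i$ has one $b$-transition and one $o$-transition, both to $Z_{i-1}$. The state $Z_0$ has no transitions. The $k-1$ states $Z_3,\dots,Z_{k+1}$ are called *traps*. We index them as $Z[x]$ by the inputs $x\ne b$.

All other states are *main* states, and transitions between main states are *moves*. Every main state has an $o$-transition to $Z_0$, called its *probe*. Apart from the probe, a main state has one of three forms.

- A *plain* state has one move, labelled $b$. For each input $x\ne b$ it has an $x$-transition to $Z[x]$.
- A state *offering* a nonempty set $B\subseteq K$ has one move for each $x\in B$. For each input $x\notin K$ it has an $x$-transition to $Z[x]$.
- An *emitting* state has no input transitions. It has one or more moves labelled $o$, which lead to non-emitting states.

A BIA of this shape with a main initial state is *framed*. In the next two lemmas, $F$ and $G$ are framed, $p$ is a state of $F$, and $q$ is a state of $G$.

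**Lemma 5.** Let $p\succsim q$.
1. If $q$ is a trap, then $p=q$.
2. If $q$ is main, then $p$ is neither a trap nor $Z_0$.

*Proof.* First, $Z_i\succsim Z_j$ implies $i=j$. Indeed, Player 1 forces failure by playing inputs if $i>j$, and by playing outputs if $i<j$. Next, a trap starts an output path of length 3, while output paths from a main state have length at most 2. This proves (1).

For (2), Player 1 plays the probe of $q$. The state $Z_0$ has no answer. A trap $Z_i$ can only answer by reaching $(Z_{i-1},Z_0)$, and $i-1\neq0$. ∎

Let $H$ be an arbitrary BIA. Call an input transition $h\to h'$ of $H$ *live* if $h'\succsim q'$ for some main state $q'$ of $G$. The traps use up the input actions of $H$, so few live transitions remain.

**Lemma 6.** Let $p\succsim h\succsim q$, with $p$ and $q$ main. If $p$ is plain, then $h$ has at most one live transition. If $p$ is offering, then $h$ has at most $m$ live transitions.

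*Proof.* Each transition $p\to Z[x]$ has an answer $h\to h_x$ with $Z[x]\succsim h_x$. By transitivity and Lemma 5(2), this answer is not live. It has in turn an answer $q\to q_x$ with $h_x\succsim q_x$. The state $q_x$ is not main, so it is a trap. By transitivity and Lemma 5(1), $q_x=Z[x]$.

If $h_x=h_{x'}$, then $Z[x']\succsim h_x\succsim Z[x]$, and so $x=x'$. Thus $h$ has at least $k-1$ non-live input transitions if $p$ is plain, and at least $k-m$ if $p$ is offering. By input determinism, it has at most $k$ input transitions in total. ∎

In the strategies constructed below, Player 2 answers a probe or a transition into a trap by the identical transition, and then copies. Such plays end in $(Z_0,Z_0)$ and have value 0. We therefore describe only her answers to moves.

### 3.3 Indivisible Refinements

The next example shows the mechanism in its simplest form. The automaton $F$ stores one bit, which determines the time at which the next bit is chosen. An interface that once loses the bit can never learn a later one.

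**Theorem 7.** Suppose that there is an output action, that all prices between distinct inputs are positive, and that at least one of them is finite. Then there are BIAs $F\succsim G$ with $0<d(F,G)<W$ such that every sequence of BIAs $F=H_0,H_1,\dots,H_n=G$ satisfies
$$\max_i d(H_{i-1},H_i)\ge d(F,G).$$

*Proof.* Here $K=\{a,b\}$. The automaton $G$ has one main state, which is plain and has a $b$-loop. The automaton $F$ has five main states and starts in $p_0$.

| State | Form | Moves |
|---|---|---|
| $p_0$ | offering $\{a,b\}$ | $a$ to $r_0$, $b$ to $r_1$ |
| $r_0$ | plain | $b$ to $p_0$ |
| $r_1$ | plain | $b$ to $p_1$ |
| $p_1$ | plain | $b$ to $r$ |
| $r$ | offering $\{a,b\}$ | $a$ to $p_0$, $b$ to $p_1$ |

A *window* is a sequence of two moves from $p_0$ or $p_1$. It contains one offer, in its first step from $p_0$ and in its second step from $p_1$. It ends in $p_0$ if $a$ was taken at the offer, and in $p_1$ otherwise.

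Answering every move by $b$ shows that $F\succsim G$ and $d(F,G)\le\mu/2$. By Lemma 5, a good strategy has no other answer, so taking $a$ at every offer gives $d(F,G)=\mu/2$.

Suppose that $d(H_{i-1},H_i)<\mu/2$ for all $i$, and fix good strategies for these games. Every path of moves of $F$ is answered by a path of $H_1$, that path is answered by a path of $H_2$, and so on. We call the path in $H_i$ its *level-$i$ trace*. Simultaneous states satisfy $h_0\succsim\dots\succsim h_n$. By Lemma 5, $h_n$ is always the main state of $G$. Hence all transitions of all traces are live, and Lemma 6 applies at every level.

Call level $i$ *confused* if two paths of $F$, ending in $p_0$ and $p_1$ respectively, have the same level-$i$ trace. Level 0 is not confused, and level $n$ is. Let $i$ be the first confused level, and take two paths that witness this.

At each step of the next window, one of the two paths is in a plain state. By Lemma 6, all their extensions through this window have the same level-$i$ trace. These extensions again include both end states. By induction, all extensions of equal length have the same level-$i$ trace.

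Now take any such extension ending in $p_0$ or $p_1$, and consider its two continuations through one more window. Their level-$(i-1)$ traces differ, because that level is not confused. They must first differ at the offer, since at the other step $F$ is plain and Lemma 6 leaves no choice. So at the offer they use two different input transitions from one state of $H_{i-1}$, and these carry different actions. Both are answered by the same transition of $H_i$. One of the two answers is therefore a mismatch, and costs at least $\mu$.

Choosing this continuation in every window gives a play of $(H_{i-1},H_i)$ that conforms to the good strategy and eventually costs at least $\mu$ per two rounds. This contradicts Lemma 1(3). ∎

### 3.4 From Max-Plus Automata to Midpoints

We return to an arbitrary error model that charges inputs. We give $F$ two stored values, a *public key* and a *private key*. Each accounts for roughly half of the distance. An interface that remembers both keys is too far from $G$. An interface that loses the public key also cannot be near both endpoints. A midpoint must therefore remember the public key and lose the private one. We arrange that it then has to choose a word for a max-plus automaton without seeing the run.

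**The construction.** Let $\Gamma$ be a max-plus automaton with $n$ states. Let $\gamma^-,\gamma^+\ge0$ be least such that its finite weights lie in $[-\gamma^-,\gamma^+]$. Choose an integer $N\ge\max\{3,k\}$, and put
$$T=n+\gamma^-,\qquad R=NT.$$
Fix a bijection $\iota:K\to\{0,\dots,m-1\}$ with $\iota(a)=0$ and $\iota(b)=1$.

A *window* now consists of $N(|\Sigma|+N)$ input moves. Its positions are called *slots*, and are indexed by $\mathbb Z_N\times(\Sigma\sqcup\mathbb Z_N)$. A *block* consists of one output move followed by, in this order:

1. $R$ windows called *public draws*;
2. $R-T$ windows called *private draws*;
3. $n$ *choice* windows;
4. $T+\gamma^+$ *payment* windows.

Let $L$ be the number of moves in a block, so that $L>2R$. The framed BIA $G$ is a cycle of $L$ main states. Its initial state is emitting and the others are plain.

A main state of the framed BIA $F$ records the position in the block, the action taken at the offer of the current window (once it has been taken), and the following registers:

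- the keys $\kappa,\lambda\in\mathbb Z_N$, initially 0;
- a letter $\sigma\in\Sigma\cup\{\mathsf{skip}\}$;
- a state $s\in\{\mathsf{idle},1,\dots,n,\mathsf{dead}\}$, initially $\mathsf{idle}$;
- a counter $j\in\{0,\dots,n\}$.

A block starts in an emitting state. This state has one move for each value of $\sigma$, which sets $\sigma$ to that value and $j$ to 0. Each window contains exactly one offering state, and its other states are plain. The slot of the offer is
$$\begin{cases}(\kappa,\sigma)&\text{in a public draw, if }\sigma\neq\mathsf{skip},\\(\kappa,\lambda)&\text{in all other cases.}\end{cases}$$
The action taken at the offer affects the registers only at the end of the window.

A draw offers $K$. Taking $x$ adds $\iota(x)$ to $\kappa$ in a public draw, and to $\lambda$ in a private draw. A choice window offers $\{a,b\}$, and taking $a$ increments $j$. After the choice windows, the triple $(\sigma,s,j)$ determines a state $s'$ and a weight $\gamma$. The first applicable row of the following table is used.

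| Condition | $s'$ | $\gamma$ |
|---|---|---|
| $\sigma=\mathsf{skip}$, or $s=\mathsf{dead}$, or ($s=\mathsf{idle}$ and $j=0$) | $s$ | $0$ |
| $s=\mathsf{idle}$ | $j$ | $0$ |
| $j\ge1$ and $\Gamma_\sigma(s,j)\neq-\infty$ | $j$ | $\Gamma_\sigma(s,j)$ |
| otherwise | $\mathsf{dead}$ | $0$ |

The first $T+\gamma-j$ payment windows offer $\{a\}$, and the remaining ones offer $\{b\}$. This is possible because $0\le T+\gamma-j\le T+\gamma^+$. At the end of the block, $s$ becomes $s'$.

The choice and payment windows together contain exactly $T+\gamma$ occurrences of $a$. Hence
$$\text{a block contains at most }2R+\gamma\text{ occurrences of }a, \tag{2}$$
with equality if $a$ is taken in every draw. We put
$$u=\frac\mu L,\qquad \delta=2Ru,\qquad \theta=\frac{N}{N+1}(2R-T)u=\frac{2N-1}{2N+2}\,\delta .$$
Note that $\delta/2<\theta<\delta<W$.

**Lemma 8.** We have $F\succsim G$ and $d(F,G)=\delta$.

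*Proof.* Let Player 2 answer the output move by choosing $\mathsf{skip}$, and every input move by $b$. She pays $\mu$ for each $a$ and nothing for the other actions of $K$. Since $\gamma=0$ throughout, (2) gives $d(F,G)\le\delta$.

Conversely, by Lemma 5 a good strategy answers moves by moves. Let Player 1 play only moves, taking $a$ in every draw and $b$ in every choice window. Then $s$ remains $\mathsf{idle}$, and every block costs $2R\mu$. ∎

Every word gives an intermediate interface that remembers only the public key.

**Lemma 9.** For every nonempty word $v$ there is a BIA $H$ with
$$d(F,H)\le\delta/2+u\max\{0,\rho(v)\},\qquad d(H,G)\le\delta/2.$$

*Proof.* Let $H$ be framed, with the same block structure as $F$. It stores $\kappa$ and a position in $v$, which advances cyclically after each block. Its emitting states have a single move. In public draws it behaves as $F$ does when $\sigma$ is the current letter of $v$. All its states in the other windows are plain.

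In the game $(H,G)$, Player 2 answers the output move by the output move, and every input move by $b$. She pays at most $R\mu$ per block.

In the game $(F,H)$, she answers the output move by setting $\sigma$ to the current letter of $v$. She copies the moves in public draws, and answers all other input moves by $b$. A block then costs at most
$$\big((R-T)+(T+\gamma)\big)\mu=(R+\gamma)\mu.$$
Apart from zeros at the beginning and the end, the values $\gamma$ along a play are the weights of a single run on a factor of $v^\infty$. Now apply (1). ∎

The main lemma says that an arbitrary intermediate interface cannot do substantially better.

**Lemma 10.** Let $H$ be any BIA with $d(F,H)<\theta$ and $d(H,G)<\theta$. Then there is a nonempty word $v$ with
$$d(F,H)+d(H,G)\ge\delta+u\rho(v).$$

*Proof.* Since $\theta<W$, there are good strategies $f$ for $(F,H)$ and $g$ for $(H,G)$. We play the two games together. A *thread* is a path through triples $(p,h,q)$ that starts in the initial states and proceeds as follows.

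- At the start of a block, $G$ makes its output move. The strategy $g$ answers in $H$, and $f$ answers that transition in $F$.
- At every other position, $F$ makes an arbitrary input move. The strategy $f$ answers in $H$, and $g$ answers that transition in $G$.

Throughout, $p\succsim h\succsim q$. By Lemma 5, $p$ and $q$ remain main states, at the same position in the block. The path that a thread follows in $H$ is its *trace*. All input transitions of a trace are live.

Each thread gives a play conforming to $f$ and a play conforming to $g$, and the latter depends only on the trace. If in some step $F$ takes $a$ and $H$ takes $y$, the two plays together pay
$$c(a,y)+c(y,b)\ge\mu. \tag{3}$$

A *bundle* is a nonempty set of finite threads with a common trace that end at the start or the end of a window. It is *$\kappa$-mixed* if its threads do not all end with the same $\kappa$, and *$\lambda$-mixed* is defined likewise. An output step extends all threads of a bundle by the same transition of $H$, and changes no key.

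Consider all extensions of a bundle through one window. We have two observations.

**(A)** *If two threads of the bundle have their offers at different slots, then all extensions have the same trace.* At each step, the extensions of at least one of these two threads are in plain states. By Lemma 6, the common state of $H$ has only one live transition.

**(B)** *If all threads have their offers at the same slot, then the extensions have at most $m$ traces, and different traces first differ at that slot.* At every other slot all extensions are in plain states, so again this follows from Lemma 6.

*Step 1: no bundle is $\kappa$-mixed.* Suppose that one is. The first coordinate of every offer's slot is $\kappa$, so by (A) its extensions through the next window form a bundle. This bundle is again $\kappa$-mixed, because taking $a$ in a draw leaves the keys unchanged. By induction, all infinite extensions have the same trace.

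Start from one thread of the bundle. Take $b$ in a suitable number of public draws, and $a$ in all other draws. In this way we obtain infinite threads $\pi_z$, for $z\in\mathbb Z_N$, such that from some block on $\pi_z$ has $\kappa=z$ and takes $a$ in every draw.

In each of these later draws, the $N$ threads have their offers at $N$ different slots. Let $y_z$ be the action of the common trace at the slot of $\pi_z$. In this window, the play of $\pi_z$ in $(F,H)$ pays at least $c(a,y_z)$. The common play in $(H,G)$ pays at least $\sum_z c(y_z,b)$. By (3), these $N+1$ plays together pay at least $N\mu$. A block has $2R-T$ draws, so Lemma 1(3) gives
$$N\,d(F,H)+d(H,G)\ge N(2R-T)u=(N+1)\theta .$$
This contradicts the assumption on $H$.

*Step 2: some $\lambda$-mixed bundle contains an idle thread.* Here a thread is *idle* if it has taken $b$ in all its choice windows. Suppose that there is no such bundle. We build an infinite idle thread, one window at a time.

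At a draw, the $m$ extensions of the current thread have different values of the key being drawn, since $m\le N$. By Step 1 and our supposition, their traces are pairwise different. By (B), they use $m$ different input transitions from one state of $H$ at the slot of the offer. These carry $m$ different actions, so one of the actions $y$ has $c(y,b)\ge\mu$. We continue with that extension.

The resulting play of $(H,G)$ pays at least $\mu$ in every draw. Hence $d(H,G)\ge(2R-T)u>\theta$, a contradiction.

*Step 3: from such a bundle on, the letters do not depend on the choices.* Fix a bundle as in Step 2. Call an extension of one of its threads *steady* if it takes $a$ in every subsequent draw. It may act arbitrarily in choice windows. Steady extensions keep their keys.

We claim that steady extensions of equal length have the same trace, and that in each subsequent block they all have the same letter $\sigma\in\Sigma$. We use induction over windows. By the induction hypothesis, the steady extensions up to the start of the current window form a $\lambda$-mixed bundle. By Step 1, they have a common $\kappa$.

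If the window is not a public draw, the slots $(\kappa,\lambda)$ are not all equal, and (A) gives the claim.

If it is a public draw, consider all extensions through it, steady or not. They end with $m$ different values $\kappa+\iota(x)$ of the public key. By Step 1, extensions with different values have different traces. There are thus at least $m\ge2$ traces. By (A), all threads have their offers at the same slot. By (B), there are exactly $m$ traces, one for each value of the key. In particular, the extensions that take $a$ have a common trace.

The common slot cannot have the form $(\kappa,\lambda)$, because the bundle is $\lambda$-mixed. It is therefore $(\kappa,\sigma)$ for a common $\sigma\in\Sigma$. This proves the claim.

*Step 4: the word.* Consider the infinite steady extension of the idle thread that remains idle. Since $f$ and $g$ are positional, each of its triples determines the next. Its sequence of letters is therefore eventually $v^\infty$ for some nonempty $v\in\Sigma^*$. By Step 3, every steady extension sees the same letters.

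If $\rho(v)=-\infty$, there is nothing to prove. Otherwise, take a closed run of mean weight $\rho(v)$ on a power of $v$. Follow the idle thread up to a late block that immediately precedes a copy of $v$. In this block, use the choice windows to set $j$ to the first state of the run. In each later block, set $j$ to the next state of the run, repeating the run forever. Continue to take $a$ in all draws.

This thread is steady, so its weights $\gamma$ have average $\rho(v)$. By (2), it takes $a$ on average $2R+\rho(v)$ times per block. By (3) and Lemma 1(3),
$$d(F,H)+d(H,G)\ge(2R+\rho(v))u=\delta+u\rho(v).\qquad∎$$

Since $\theta>\delta/2$, Lemmas 8–10 give two equivalences:
$$F,G\text{ have a midpoint}\iff \rho(v)\le0\text{ for some nonempty }v, \tag{4}$$
$$F,G\text{ have approximate midpoints}\iff\rho(\Gamma)\le0. \tag{5}$$
For the forward direction of (5), suppose that both distances are at most $\delta/2+\varepsilon<\theta$. Lemma 10 then gives a word with $\rho(v)\le2\varepsilon/u$.

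### 3.5 Undecidability

Daviaud, Guillon and Merlet [7] show that it is undecidable whether $\rho(\Gamma)<0$. For (5) we need the non-strict inequality, which we obtain from Theorem 2(3). As in Kari's tilings [12], real points are represented by averages of integer points.

**Lemma 11.** It is undecidable whether a max-plus automaton satisfies $\rho(\Gamma)\le0$.

*Proof.* Take squares $U_i$ and maps $\varphi_i$ as in Theorem 2(3). The alphabet consists of the corners of the squares and a separator $\#$. For a corner $z$ of $U_i$, put
$$\alpha(z)=D\cdot(z,1),\qquad \beta(z)=D\cdot(\varphi_i(z),1),$$
where the positive integer $D$ is chosen so that all these vectors lie in $\mathbb Z^3$. Extend $\alpha$ and $\beta$ additively to words of corners. A *segment* is a word $w\#$, where $w$ is a word of corners. It is *pure* if $w$ is nonempty and uses the corners of only one square.

The automaton has a base state. Its paths from the base state back to the base state, called *pieces*, do one of the following:

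1. read any segment, with weight 0;
2. read a segment $w\#$ that is not pure, with weight $|w|+1$;
3. read two segments $w\#w'\#$, with weight equal to a chosen coordinate of $\pm(\beta(w)-\alpha(w'))$.

Finitely many states suffice for this. Of parallel transitions with the same letter, we keep the heaviest. We also add an isolated state with a loop of weight 1 on every corner and no transition on $\#$.

Suppose that there is an infinite orbit $z_0,z_1,\dots$, and let $\ell\ge1$. Write each $z_j$ as a convex combination of the corners of its square, and round the coefficients to multiples of $1/\ell$ with sum 1. This gives pure segments $w_j\#$ with $|w_j|=\ell$ and
$$\alpha(w_j)=D\ell\,(z_j,1)+O(1),\qquad\beta(w_j)=D\ell\,(z_{j+1},1)+O(1),$$
where the constants are independent of $j$ and $\ell$. Let $v=w_0\#\cdots w_{\ell-1}\#$. A closed run on a power of $v$ decomposes cyclically into pieces, none of type 2. Each piece has weight $O(1)$, except that a piece spanning two copies of $v$ has weight $O(\ell)$. Thus $\rho(v)\le O(1/\ell)$, and $\rho(\Gamma)\le0$.

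Suppose now that there is no infinite orbit. By compactness, for some $J\ge2$ there is no orbit of $J$ points. We claim that there is $\eta\in(0,1]$ such that every group of $J$ consecutive segments $w_1\#\cdots w_J\#$ contains a piece whose weight is at least $\eta$ times the length of the group. Put
$$\Delta=\max_{j<J}\|\beta(w_j)-\alpha(w_{j+1})\|_\infty .$$
Some piece of type 3 has weight $\Delta$.

If all the segments are pure, fix their squares, for which there are finitely many possibilities. Then $\Delta$ is a function of the vector that counts the corners in each segment. It extends to a continuous, positively homogeneous function on nonnegative real vectors. It vanishes only at the origin: at any other zero, the $J$ segments would have equal positive mass and their barycentres would form an orbit. By compactness of the simplex, $\Delta\ge\eta_0\sum_j|w_j|$ for a constant $\eta_0>0$. The length of the group is at most $2\sum_j|w_j|$.

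If some $w_i\#$ is not pure, the third coordinate gives $|w_j|\le|w_i|+(J-1)\Delta$ for all $j$. The length of the group is then at most $J^2\max\{|w_i|+1,\Delta\}$, so a piece of type 2 or 3 suffices. This proves the claim, with $\eta=\min\{\eta_0/2,\,1/J^2\}$.

If $v$ contains $\#$, rotate it to end in $\#$ and cut $v^J$ into groups of $J$ segments. In each group use the piece given by the claim, and read the other segments with weight 0. This shows $\rho(v)\ge\eta$. If $v$ contains no $\#$, the isolated state gives $\rho(v)\ge1$. Hence $\rho(\Gamma)\ge\eta>0$. ∎

We can now prove the main theorem. Together with Theorem 3, it covers every error model over alphabets with an output action.

**Theorem 12.** Fix alphabets with at least one output action, and an error model that charges inputs. The following hold, even for pairs with $F\succsim G$ and $0<d(F,G)<W$.
1. Whether $F,G$ have a midpoint is $\Sigma^0_1$-complete. In particular, the size of a smallest midpoint has no computable bound in terms of the sizes of $F$ and $G$.
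2. Whether $F,G$ have approximate midpoints is undecidable.
3. For every $\varepsilon>0$, it is PSPACE-hard to distinguish pairs that have a midpoint from pairs with $\operatorname{rad}(F,G)\ge(1-\varepsilon)\,d(F,G)$.

*Proof.* (1) The problem is in $\Sigma^0_1$, since we can enumerate all $H$ and compute both distances. A computable bound on the size of $H$ would make it decidable.

For hardness, take an automaton as in Theorem 2(1). Add a letter $\#$ with a transition of weight 1 between every two states, equal or not. Then add an isolated state with a loop of weight 1 on each old letter and no transition on $\#$.

If a word $w$ had no run of nonnegative weight, then $\rho(w\#)\le0$. Otherwise, every word over the old letters has a run of nonnegative weight in the old states. Joining such runs by $\#$-transitions shows that $\rho(v)>0$ for every $v$ that contains $\#$. The isolated state shows the same for all other $v$. Now apply (4).

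(2) This follows from Lemma 11 and (5).

(3) Choose $N\ge\max\{3,k\}$ with $3/(2N+2)\le\varepsilon$, so that $\theta\ge(1-\varepsilon)\delta$. Take an automaton with $n$ states as in Theorem 2(2), and give every transition the weight $2Nn$. Then $T=n$, every weight equals $2R$, and $F$ and $G$ can be constructed in polynomial time.

If some word $v$ has no run, then $\rho(v)=-\infty$, and there is a midpoint by (4). Otherwise, for every nonempty $v$ the word $v^n$ has a run, and this run contains a closed run on a power of $v$. So $\rho(v)=2R$ for all $v$. If some $H$ had both distances below $\theta$, Lemma 10 would make their sum at least $\delta+2Ru=2\delta$, which is impossible. Hence $\operatorname{rad}(F,G)\ge\theta$. ∎

## 4 Case Studies

We give one illustration on each side of the classification.

### 4.1 Message Transmission

The protocol study of [4] compares a specification *Send*, which gives up with the output *abort!*, with an implementation *SendOnce*, which gives up with *fail!*. The only permitted substitution is between these outputs and costs 1. The distance computed there is $1/4$.

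This error model does not charge inputs, so Theorem 3 gives a midpoint at distance $1/8$ on each side. For $t=1/2$, the counter in the construction alternates between 0 and 1 at each error. The midpoint therefore reports *fail!* and *abort!* alternately when the implementation gives up.

### 4.2 A Radius That Is Not Attained

Take two inputs, one output and unit prices. Let $\Gamma$ have two states and the letters $x$ and $\#$. The first state has a loop of weight 0 on $x$ and a loop of weight 1 on $\#$. The second has only a loop of weight 1 on $x$.

Every nonempty word has $\rho(v)>0$, while $\rho(x^\ell\#)=1/(\ell+1)$. By (4) and (5), the resulting BIAs have approximate midpoints but no midpoint. Parts (1) and (2) of Theorem 12 thus concern different properties.

## 5 Conclusion

**Summary.** For the limit-average interface simulation distance, over alphabets with an output action, one property of the error model determines whether the existence of midpoints is decidable. If inputs are never charged, then distances without forced failure can be split in any rational ratio. If some input substitution has a positive finite price, then the exact and approximate midpoint problems are both undecidable. If moreover no substitution between distinct inputs is free, some refinements admit no decomposition into smaller steps.

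**Future work.** Our negative results use an output action to distinguish the traps, so they leave open the case of interfaces that have only inputs. We have not treated the discounted distance. It would also be useful to find structural conditions, such as a shared reset action, under which midpoints can be computed even when inputs are charged.

## References

[1] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.

[2] L. de Alfaro, T. A. Henzinger. Interface automata. *ESEC/FSE*, 2001.

[3] S. S. Bauer, U. Fahrenberg, L. Juhl, K. G. Larsen, A. Legay, C. Thrane. Weighted modal transition systems. arXiv:1210.5659.

[4] P. Černý, M. Chmelík, T. A. Henzinger, A. Radhakrishna. Interface simulation distances. arXiv:1210.2450.

[5] P. Černý, S. Gopi, T. A. Henzinger, A. Radhakrishna, N. Totla. Synthesis from incompatible specifications. *EMSOFT*, 53–62, 2012.

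[6] P. Černý, T. A. Henzinger, A. Radhakrishna. Simulation distances. *CONCUR*, 2010.

[7] L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. arXiv:1612.02647.

[8] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.

[9] U. Fahrenberg, J. Křetínský, A. Legay, L.-M. Traonouez. Compositionality for quantitative specifications. arXiv:1408.1256.

[10] P. Hunter, A. Pauly, G. A. Pérez, J.-F. Raskin. Mean-payoff games with partial observation. arXiv:1309.5462.

[11] J.-Y. Kao, N. Rampersad, J. Shallit. On NFAs where all states are final, initial, or both. *Theoretical Computer Science* 410, 2009.

[12] J. Kari. The tiling problem revisited. *MCU*, 2007. See also: Piecewise affine functions, Sturmian sequences and Wang tiles. *Fundamenta Informaticae* 145(3), 257–277, 2016.

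[13] D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation* 4(3), 1994.

[14] V. Salo, I. Törmä. Geometry and dynamics of the Besicovitch and Weyl spaces. arXiv:1204.5371.

[15] U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
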